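\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\tA}{\tilde{\mathbf{A}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Dl}{\Delta_{\mathrm{lin}}}

\begin{document}

\title{Distributed Batch Multiplication by Wide Matrices:\\ A Curved Trade-Off Between Download and Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model of Morteza and Chou, a user obtains the products of private $C\times D$ matrices with public $D\times E$ matrices from any $k$ servers, and any $\ell$ servers may learn a fraction $\alpha$ of the private data. For square matrices, the optimal download is affine in $\alpha$ up to $\alpha=\ell/k$. The rectangular case was left open. We treat $C<D$ and $E\to\infty$, over large fields and with $k$ dividing $C$. We show that one downloaded symbol per product entry suffices if and only if $\alpha\ge\alpha^*=\frac{\ell}{k}(1-\frac CD)$. Below $\alpha^*$, we achieve an explicit curve, made of a segment and a parabolic arc, up to $k/C$ symbols per entry. We prove that no scheme whose responses are affine in the public matrices beats this curve by more than $1/C$. When $D/C$ is large enough, the same converse holds for all schemes on an explicit interval of leakages, which fills $[0,\alpha^*]$ as $D/C$ grows. On that interval the optimal trade-off for large matrices is therefore determined, and it is strictly convex.
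\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{user} who outsources a matrix product pays for privacy with extra download. Chang and Tandon \cite{CT} and Jia and Jafar \cite{JJ} quantified this cost under perfect privacy. Morteza and Chou \cite{MC} asked how much of it is saved when $\ell$ colluding servers may learn a fraction $\alpha$ of the private batch $\bA$, the other batch $\bB$ is known to the servers, and any $k$ responses must determine $\bA\bB$.

Let the private matrices be $C\times D$ and the public ones $D\times E$, and let $\Delta$ be the optimal download per entry of $\bA\bB$. For $E\ge D$, \cite[Theorem 1]{MC} reads
\begin{equation}\label{eq:MC}
\frac DE\max\Big(1,\frac{1-\alpha}{1-\ell/k}\Big)\le\Delta\le\max\Big(1,\frac{1-\alpha}{1-\ell/k}\Big),
\end{equation}
where the upper bound comes from ramp schemes that cut the $C$ rows into $k$ or $k-\ell$ equal parts. The bounds meet for square matrices, and the rectangular case is the open problem that concludes \cite{MC}. Their ratio is unbounded when the public matrices are wide, as happens when a private linear map is applied to many public vectors.

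In this paper, we ask how far both sides of \eqref{eq:MC} can be improved when $C<D$ and $E\to\infty$. The field is large throughout, and the constructions assume that $k$ divides $C$. We obtain the following.
\begin{itemize}
\item[(i)] A scheme that reaches $\Delta=1$ at the leakage $\alpha^*=\frac\ell k(1-\frac CD)$ instead of $\ell/k$, and a proof that no scheme does so earlier.
\item[(ii)] The whole trade-off below $\alpha^*$, to within $(k+1)/C$, for schemes whose responses are affine in $\bB$. For example, if $k=2$, $\ell=1$, and $D=2C\to\infty$, the best such download is
\begin{equation}\label{eq:ex1}
2-e^{-1}-e\alpha\quad(0\le\alpha\le e^{-2}),\qquad 2-2\sqrt\alpha\quad(e^{-2}\le\alpha\le1/4),
\end{equation}
whereas \eqref{eq:MC} offers $2-2\alpha$.
\item[(iii)] The same characterization for arbitrary schemes, on an interval of leakages and for large enough $D/C$. For example, if $k=2$, $\ell=1$, and $D=10C\to\infty$, the best download of any scheme is
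\begin{equation}\label{eq:ex2}
6-\sqrt{16+20\alpha}\qquad(0.143\le\alpha\le0.45).
\end{equation}
\end{itemize}

\subsection{Related works}
Jia and Jafar \cite{JJ} showed that, under perfect privacy, the capacity depends on the matrix dimensions and on what the decoder knows. They also related the problem to private information retrieval. In that language, the rows of a public matrix are $D$ files, and the user wants $C$ linear combinations of them. Sun and Jafar \cite{SJ} found the capacity for one combination and non-colluding servers. Several combinations are treated in \cite{Gh}, where the capacity is determined within a factor of two, and in \cite{Zhu}, which allows collusion and unresponsive servers. These works allow no leakage. Weakly private retrieval \cite{Lin} trades download against leakage about a file index, and \cite{Eg} trades leakage against the sparsity of the shares. For $\alpha>0$ in the present model, we know of no published bounds better than \eqref{eq:MC}.

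\subsection{Main differences with previous works}
When $E$ is large, only the row space of a private matrix is expensive to hide, since a basis of that space can be secret-shared at negligible cost. We therefore append $r$ random rows and mix all the rows by a secret matrix before encoding. As in noncoherent network coding \cite{KK}, a coalition then sees only a subspace. The leakage is a product of two factors that both decrease with $r$, and this produces the parabola. For small $\alpha$ we time-share with a perfectly private scheme, which combines the alternating signs of \cite{SJ} with the coded side information of \cite{SJT}.

Most of the work is in the converse. The proof in \cite{MC} applies Han's inequality once and uses only the total leakage. We apply it after each step of a process that uncovers the rows of $\bB$, and we track how the leakage is spread over $\bA$. A scheme may use rows of one public matrix to mask the product with another, so the order of uncovering has to be adapted to the scheme. We choose it through prices that resemble the exponential strategies of the ski-rental problem \cite{Ka}. We also use the collision argument behind the leftover hash lemma \cite{HILL} and a filtration of Harder--Narasimhan type \cite{HN}.

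\subsection{Paper organization}
Section~\ref{sec:ps} recalls the model, and Section~\ref{sec:mr} states the results. The converse is in Section~\ref{sec:conv} and the schemes are in Section~\ref{sec:ach}. Section~\ref{sec:end} lists what remains open. Three lemmas are proved in the appendices.

\section{Problem Statement}\label{sec:ps}
\textbf{Notation}: $q$ is a prime, and entropies and $\log$ are in base $q$. We write $[n]\triangleq\{1,\dots,n\}$, and $[n]^{=b}$ for the family of $b$-subsets of $[n]$. The integers $1\le\ell<k\le N$ and $1\le C<D$ are given.

\begin{defn}[\cite{MC}]
Let $\bA=(A_s)_{s\in[m]}$ and $\bB=(B_s)_{s\in[m]}$ consist of independent uniform matrices in $\F^{C\times D}$ and $\F^{D\times E}$, and let $R$ be an independent uniform vector over $\F$. In a coding scheme, Server $i\in[N]$ receives $\tA_i=f_i(\bA,R)$ and returns $Z_i=h_i(\tA_i,\bB)$. With $\bA\bB\triangleq(A_sB_s)_{s\in[m]}$, the scheme is $(\ell,\alpha)$-private if, for all $\cI\in[N]^{=k}$ and $\cL\in[N]^{=\ell}$,
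\begin{align}
H(\bA|\tA_\cI)=H(\bA\bB|Z_\cI)&=0,&&\text{(Recoverability)}\nonumber\\
I(\bA;\tA_\cL)&\le\alpha H(\bA).&&\text{(Privacy)}\label{eq:priv}
\end{align}
\end{defn}

\begin{defn}
The optimal download per entry is
\[
\Delta\triangleq\inf_m\ \limsup_{q\to\infty}\ \inf\ \frac{\max_{\cI\in[N]^{=k}}\sum_{i\in\cI}H(Z_i)}{mCE},
\]
where the inner infimum is over $(\ell,\alpha)$-private schemes. A scheme is \emph{linear} if $h_i(\tA_i,\cdot)$ is an affine map over $\F$ for every $i$ and every value of $\tA_i$. Restricting the infimum to linear schemes defines $\Dl\ge\Delta$.
\end{defn}

As in \cite{JJ}, the field grows while the batch size is held fixed. For $E\ge D$, the capacity of \cite{MC} is then $C_{(\ell,\alpha,k)}=D/(E\Delta)$. A linear scheme may have arbitrary encoders and may code across the batch. The schemes of \cite{MC} are linear.

\section{Main Results}\label{sec:mr}
Define
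\[
\rho\triangleq\frac\ell k,\quad d\triangleq D-C,\quad\gamma\triangleq\frac{k-\ell}{\ell C},\quad\lambda\triangleq\gamma d,\quad\alpha^*\triangleq\frac{\rho d}D,\quad\beta\triangleq\frac\alpha{\alpha^*}.
\]
The smaller root $u$ of $(1-u)(\lambda-u)=\lambda\beta$ is
\[
U(\beta)\triangleq\tfrac12\Big(1+\lambda-\sqrt{(1-\lambda)^2+4\lambda\beta}\Big).
\]
It is decreasing and strictly convex, with $U(0)=\min(1,\lambda)$ and $U(1)=0$. For $\kappa\in\{\rho,1\}$, let $\epsilon_\kappa\triangleq\kappa^{-1}e^{\kappa-1-\kappa\lambda}$, that is,
\[
\epsilon_1=e^{-\lambda},\qquad\epsilon_\rho=\frac k\ell\,e^{-(1-\ell/k)D/C}\ge\epsilon_1 .
\]
With $\epsilon_\kappa'\triangleq\epsilon_\kappa+\lambda-1>0$ and $\theta_\kappa\triangleq(\sqrt{\epsilon_\kappa}+\sqrt{\epsilon'_\kappa})^2/\lambda$, set
\[
\beta_\kappa\triangleq\theta_\kappa\sqrt{\epsilon_\kappa\epsilon_\kappa'},\qquad
F_\kappa(\beta)\triangleq\begin{cases}1-\epsilon_\kappa-\beta/\theta_\kappa&\text{if }0\le\beta\le\beta_\kappa,\\U(\beta)&\text{if }\beta\ge\beta_\kappa.\end{cases}
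\]
Thus $F_\kappa$ follows the tangent from $(0,1-\epsilon_\kappa)$ to the graph of $U$, and then the graph itself. We have $\beta_1\le\beta_\rho$. The tangent to $U$ at $1$ has intercept $\lambda/(1+\lambda)$, so $\beta_\kappa<1$ if and only if $\epsilon_\kappa(1+\lambda)<1$. In particular, $\beta_1<1$.

\begin{thm}[Achievability]\label{th:ach}
Suppose that $k$ divides $C$. If $\alpha\le\alpha^*$, then
\[
\limsup_{E\to\infty}\Dl\le1+\frac\ell{k-\ell}F_1(\beta)+\frac kC .
\]
If $\alpha\ge\alpha^*$, then $\lim_{E\to\infty}\Dl=1$.
\end{thm}
\begin{proof}See Section~\ref{sec:ach}.\end{proof}

\begin{thm}[Converse]\label{th:conv}
For every $E\ge1$ and $\alpha\le\alpha^*$,
\begin{align}
\Delta&\ge\frac{1-\alpha}{1-\alpha^*},\label{eq:c0}\\
\Delta&\ge1+\frac\ell{k-\ell}F_\rho(\beta)-\frac1C,\label{eq:c1}\\
\Dl&\ge1+\frac\ell{k-\ell}F_1(\beta)-\frac1C.\label{eq:c2}
\end{align}
These bounds hold even if the decoder is given $(\bA,R)$.
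\end{thm}
\begin{proof}See Section~\ref{sec:conv}.\end{proof}

\begin{cor}
If $k$ divides $C$, then $\lim_{E\to\infty}\Delta=1$ if and only if $\alpha\ge\alpha^*$.
\end{cor}

\begin{thm}[Optimality Results]\label{th:opt}
Fix $N,k,\ell$, the ratio $D/C>1$, and $\alpha\le\alpha^*$. Take the upper or lower limit as $E\to\infty$, and then let $C\to\infty$ through multiples of $k$. Then
\[
\Dl\to1+\frac\ell{k-\ell}F_1(\beta).
\]
If moreover $\epsilon_\rho(1+\lambda)<1$ and $\beta_\rho\le\beta\le1$, then
\[
\Delta\to1+\frac\ell{k-\ell}U(\beta).
\]
\end{thm}
\begin{proof}
The quantities $\lambda,\beta,\epsilon_\kappa$ depend on $C$ and $D$ only through $D/C$, and $F_\rho=F_1=U$ on $[\beta_\rho,1]$. Combine Theorems~\ref{th:ach} and~\ref{th:conv}.
\end{proof}

For fixed $k$ and $\ell$, $\beta_\rho$ tends to zero exponentially fast in $D/C$. Example \eqref{eq:ex1} has $\lambda=1$ and $\beta_1=4e^{-2}$. Example \eqref{eq:ex2} has $\lambda=9$ and $\beta_\rho\approx0.317$.

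\section{Converse Proof}\label{sec:conv}
Fix $m$, $E$, an $(\ell,\alpha)$-private scheme, and $\cI\in[N]^{=k}$. Terms $o(1)$ vanish as $q\to\infty$, uniformly over schemes. Let $\av$ denote the average over the $\ell$-subsets $\cL$ of $\cI$. Han's inequality \cite[Section 17.6]{Cov} states that, for any random variables $(Z_i)_{i\in\cI}$ and $W$,
\begin{equation}\label{eq:han}
\av H(Z_\cL|W)\ge\rho H(Z_\cI|W).
\end{equation}

\subsection{Coordinates and Certificates}
Write $A_s=[G_s\ \ G_s']$ with $G_s$ square. Let $X_s\triangleq G_s^{-1}G_s'$ if $G_s$ is invertible, and $X_s\triangleq G_s'$ otherwise. Then $\bX\triangleq(X_s)_s$ is uniform on $\mathcal X\triangleq(\F^{C\times d})^m$, and \eqref{eq:priv} gives
\begin{equation}\label{eq:HX}
H(\bX|\tA_\cL)\ge mCd-\alpha mCD=mCd(1-\rho\beta).
\end{equation}
Let $P_s$ be the first $C$ rows of $B_s$, let $Q_s$ be the last $d$ rows, and put $Y_s\triangleq P_s+X_sQ_s$. The set $\cE\triangleq[m]\times[d]$ indexes the rows $Q_e$ of $\bQ\triangleq(Q_s)_s$, and also the columns of $\bX$.

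We write $H_0$ and $I_0$ for information measures in which $(\bA,R)$ is frozen and only $\bB$ is random. Then $\bY\triangleq(Y_s)_s$ and $\bQ$ are independent and uniform. Call the frozen value \emph{regular} if every $G_s$ is invertible, which has probability $1-o(1)$. In that case $\bY$ is a function of $Z_\cI$, so that
\begin{equation}\label{eq:dl}
H_0(Z_\cI)=E\big(mC+g(\cE)\big),\qquad\text{where}\quad g(\cS)\triangleq\frac1EH_0(Z_\cI|\bY,Q_{\cE\setminus\cS}).
\end{equation}
In particular, $\Delta\ge1$ for every $\alpha$. A \emph{change of basis} replaces $(X_s,Q_s)$ by $(X_s\Theta_s,\Theta_s^{-1}Q_s)$, with each $\Theta_s$ invertible. It alters neither $\bY$ nor $g(\cE)$.

A total order $\prec$ on $\cE$ is \emph{admissible} if $(s,1)\prec\dots\prec(s,d)$ for each $s$. Given such an order, define
\[
\delta_e'\triangleq\frac1EI_0(Z_\cI;Q_e|\bY,Q_{\succ e}),\qquad\delta_{s,j}\triangleq\min_{i\in[j]}\delta'_{s,i},\qquad v_{s,j}\triangleq\delta_{s,j-1}-\delta_{s,j}\ge0,
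\]
with $\delta_{s,0}\triangleq1$. By the chain rule, $g(\cS)=\sum_{e\in\cS}\delta'_e$ for every initial segment $\cS$. We say that $s$ is \emph{active} in $\cS$ if $(s,1)\in\cS$, and we let $n(\cS)$ count the active indices.

\begin{defn}
A vector $w\in[0,1]^\cE$ with $w_{s,1}\ge\dots\ge w_{s,d}$ for all $s$ is a \emph{$\kappa$-certificate} if, for every admissible order and every initial segment $\cS$ of it,
\begin{equation}\label{eq:cert}
\sum_{e\in\cS}w_ev_e\le\kappa\gamma\,g(\cS)+(1-\kappa)\,n(\cS).
\end{equation}
\end{defn}

The weight $w_e$ measures how well column $e$ of $\bX$ is hidden.

\begin{lem}\label{lem:cert}
Let $\kappa=\rho$, or let the scheme be linear and $\kappa=1$. There is a random $w\in[0,1]^\cE$ with
\begin{equation}\label{eq:mass}
\Ex\sum_{e\in\cE}(1-w_e)\le\kappa\beta md+o(1)
\end{equation}
that, with probability $1-o(1)$, is a $\kappa$-certificate after a change of basis.
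\end{lem}

We prove the two cases in the next two subsections.

\subsection{Certificates for Arbitrary Schemes}
Order the rows $X_{s,c}$ of $\bX$, and those of $\bY$, lexicographically. Let $\iota_{\cL,s,c}$ be minus the logarithm of the conditional probability of $X_{s,c}$ given $\tA_\cL$ and the earlier rows of $\bX$. With $\tau\triangleq(\ln q)^{-1/2}$, let $\sigma_{\cL,s,c}$ be the number of $j\in[d]$ such that $\iota_{\cL,s,c}>j-1+\tau$. Define $w_{s,j}$ as the fraction of pairs $(\cL,c)$ with $\sigma_{\cL,s,c}\ge j$.

We have $\sigma\ge\min(\iota,d)-\tau$ and $\Pr[\iota>d+t]\le q^{-t}$, hence $\Ex\sigma\ge\Ex\iota-o(1)$. Since $\sum_{s,c}\Ex\iota_{\cL,s,c}=H(\bX|\tA_\cL)$, \eqref{eq:HX} gives \eqref{eq:mass} with $\kappa=\rho$.

Now change basis by uniform invertible matrices $\Theta=(\Theta_s)_s$, independent of everything else and frozen in $H_0$ and $I_0$. For $\cS\subseteq\cE$, let $W_\cS$ consist of $Q_{\cE\setminus\cS}$ and of the matrices $B_{s'}$ with $s'$ not active. Fix $\cL,s,c,j,\cS$, and define for $\xi\in\F^{1\times d}$
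\[
\phi(\xi)\triangleq I_0\big(Z_\cL;\,P_{s,c}+\xi Q_s\,\big|\,W_\cS,Y_{<(s,c)}\big).
\]
This function is determined by $\tA_\cL$, $\Theta$, and the rows of $\bX$ before $(s,c)$. For each prefix in $\F^{j-1}$, select by a fixed rule a maximizer of $\phi$ among the vectors with that prefix. Let $\mathcal M\subseteq\F^j$ collect the first $j$ coordinates of the selected vectors, so that $|\mathcal M|=q^{j-1}$. A \emph{failure} is the event that $\sigma_{\cL,s,c}\ge j$ and the first $j$ coordinates of $X_{s,c}$, in the new basis, lie in $\mathcal M$.

Failures are rare. Condition on $\tA_\cL$ and on the earlier rows in the old basis. Restrict the conditional law of the old row $X_{s,c}$ to its atoms of mass less than $q^{1-j-\tau}$, and let $\pi_\Theta$ be the image of this measure under the first $j$ new coordinates. Two distinct rows have the same image with probability at most $q^{-j}$. Hence $\Ex\|\pi_\Theta\|_2^2\le q^{1-j-\tau}+q^{-j}$, and the Cauchy--Schwarz inequality gives
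\[
\Ex\,\pi_\Theta(\mathcal M)\le\big(q^{-\tau}+q^{-1}\big)^{1/2}=o(1).
\]
The number of tuples $(\cL,s,c,j,\cS)$ does not depend on $q$. We may thus assume that the frozen value is regular and that no failure occurs.

Take an admissible order, an initial segment $\cS$, and $e=(s,j)\in\cS$ with $j\le\sigma_{\cL,s,c}$. Let $\xi$ be the selected vector that shares its first $j-1$ coordinates with $X_{s,c}$. Since there is no failure, their $j$th coordinates differ. Consequently $Y'\triangleq P_{s,c}+\xi Q_s$ is the sum of $Y_{s,c}$, a nonzero multiple of $Q_e$, and a combination of rows in $Q_{\succ e}$. We have
\begin{equation}\label{eq:swap}
\phi(X_{s,c})\overset{(a)}\le\phi(\xi)\overset{(b)}\le E-H_0(Y'|Z_\cI,\bY,Q_{\succ e})\overset{(c)}=E\delta'_e,
\end{equation}
where
\begin{enumerate}
\item[(a)] holds because $\xi$ is a maximizer;
\item[(b)] holds because $(Z_\cL,W_\cS,Y_{<(s,c)})$ is a function of $(Z_\cI,\bY,Q_{\succ e})$;
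\item[(c)] holds because $Y'$ and $Q_e$ determine each other given $(\bY,Q_{\succ e})$.
\end{enumerate}
For active $s$, let $j_s$ be the largest $j$ with $(s,j)\in\cS$. The chain rule over the rows of $\bY$, together with \eqref{eq:swap} and $\phi\le E$, gives
\[
\frac1EH_0(Z_\cL|W_\cS)\le g(\cS)+\sum_{s\text{ active}}\ \sum_{c\in[C]}\delta_{s,\min(j_s,\sigma_{\cL,s,c})}.
\]
The average of the right side over $\cL$ is $g(\cS)+Cn(\cS)-C\sum_{e\in\cS}w_ev_e$. By \eqref{eq:han}, the average of the left side is at least $\rho(Cn(\cS)+g(\cS))$. Since $(1-\rho)/C=\rho\gamma$, this is \eqref{eq:cert} with $\kappa=\rho$.

\subsection{Certificates for Linear Schemes}
For $\mathcal J\subseteq\cI$, write the linear part of $Z_{\mathcal J}$ as $\Phi_{\mathcal J}(\bY)+\Omega_{\mathcal J}(\bQ)$. Let $\mathcal Q_\cS$ be the space of those $\bQ$ whose rows outside $\cS$ vanish, and let $J_\cS\triangleq\mathcal Q_\cS\cap\ker\Omega_\cI$. Then $Eg(\cS)=\dim\Omega_\cI(\mathcal Q_\cS)$. For $\Xi\in\mathcal X$, put $\Xi\bQ\triangleq(\Xi_sQ_s)_s$. For subspaces $T$ and $J$, let $TJ$ be the span of all $\Xi\bQ$ with $\Xi\in T$ and $\bQ\in J$. Define
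\begin{align*}
\mathcal H_{\cL,\cS}&\triangleq\{\bY:\Phi_\cL(\bY)\in\Omega_\cL(\mathcal Q_\cS)\},\\
T_\cL&\triangleq\{\Xi\in\mathcal X:\Xi\bQ\in\mathcal H_{\cL,\cS}\text{ for all }\cS\subseteq\cE\text{ and }\bQ\in\mathcal Q_\cS\cap\ker\Omega_\cL\}.
\end{align*}
The space $T_\cL$ consists of the directions in which $\bX$ can move without changing, to first order, the rank of $\Omega_\cL$ on any $\mathcal Q_\cS$. Privacy forces it to be large.

\begin{lem}\label{lem:tan}
We have $\Ex\dim T_\cL\ge H(\bX|\tA_\cL)-o(1)$.
\end{lem}
\begin{proof}See Appendix~\ref{app:tan}.\end{proof}

The next lemma replaces the spaces $T_\cL$ by spaces common to all coalitions.

\begin{lem}\label{lem:hn}
For each value of $(\bA,R)$, there are subspaces $T^a\subseteq\mathcal X$ and numbers $\nu_a\ge0$, with $\sum_a\nu_a\le1$, such that
\begin{equation}\label{eq:hn1}
\sum_a\nu_a\dim T^a\ge\frac1\rho\big(\av\dim T_\cL-(1-\rho)mCd\big).
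\end{equation}
If the value is regular, then also, for every $\cS\subseteq\cE$,
\begin{equation}\label{eq:hn2}
\sum_a\nu_a\dim(T^aJ_\cS)\le\gamma CE\,g(\cS).
\end{equation}
\end{lem}
\begin{proof}See Appendix~\ref{app:hn}.\end{proof}

Let $f(\cS)\triangleq C^{-1}\sum_a\nu_a\dim\pi_\cS(T^a)$, where $\pi_\cS$ keeps the columns in $\cS$. This function is submodular, with increments in $[0,1]$. For $s=1,\dots,m$ in turn, list the columns of $X_s$ so that each has the largest increment of $f$ given all the columns listed before it. Relabel the columns accordingly, which is a change of basis, and let $w_{s,j}$ be these increments. By submodularity, $w_{s,j}$ is nonincreasing in $j$. Since $\sum_ew_e=f(\cE)$, \eqref{eq:mass} with $\kappa=1$ follows from \eqref{eq:HX}, Lemma~\ref{lem:tan}, and \eqref{eq:hn1}. Moreover,
\[
Cw_e=\sum_a\nu_a\dim T^a_e,
\]
where $T_e^a\subseteq\F^C$ is the set of values of column $e$ over the elements of $T^a$ whose lexicographically earlier columns vanish.

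Take an admissible order. Let $K_e\subseteq\F^{1\times E}$ be the set of values of row $e$ over $J_{\{e'\preceq e\}}$. By the rank--nullity theorem, $\dim K_e=E(1-\delta'_e)$. If $v_{s,j}>0$, the dimension of $K_{s,j}$ therefore equals $E\sum_{i\le j}v_{s,i}$. Hence, for each $s$, we can pick $Ev_{s,j}$ vectors from $K_{s,j}$, for $j=1,\dots,d$ in turn, so that all the picked vectors are linearly independent.

Let $\cS$ be an initial segment and $e=(s,j)\in\cS$. Let $y$ be a vector picked from $K_e$, and let $\xi$ belong to a fixed basis of $T^a_e$. They come from some $\bQ\in J_\cS$ and $\Xi\in T^a$. Here $\Xi_{s'}=0$ for $s'<s$, the columns of $\Xi_s$ before $j$ vanish, and the rows of $Q_s$ after $j$ vanish. So the first nonzero block of $\Xi\bQ$ is block $s$, and it equals $\xi y$. These elements of $T^aJ_\cS$ are linearly independent as $e,y,\xi$ vary, which shows that
\[
\dim(T^aJ_\cS)\ge E\sum_{e\in\cS}v_e\dim T_e^a .
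\]
Substituting in \eqref{eq:hn2} gives \eqref{eq:cert} with $\kappa=1$. This completes the proof of Lemma~\ref{lem:cert}.

\subsection{Rate}
Let $\bar g\triangleq\Ex g(\cE)/m$. Since $g$ is bounded and $\sum_{i\in\cI}H(Z_i)\ge H(Z_\cI|\bA,R)$, \eqref{eq:dl} shows that the download per entry is at least $1+\bar g/C-o(1)$.

We first prove \eqref{eq:c0}. For a $\rho$-certificate and any admissible order, monotonicity gives $\sum_iw_{s,i}v_{s,i}\ge w_{s,j}(1-\delta_{s,j})\ge w_{s,j}-\delta'_{s,j}$ for each $j$. Average over $j$, sum over $s$, and use \eqref{eq:cert} with $\cS=\cE$ and \eqref{eq:mass}. This yields
\[
1-\rho\beta-\bar g/d\le\rho\gamma\bar g+1-\rho+o(1),
\]
which rearranges to $\bar g/C\ge(\alpha^*-\alpha)/(1-\alpha^*)-o(1)$.

For the other two bounds, we choose the order by means of the following lemma.

\begin{lem}\label{lem:price}
Let $\eta>0$ and $V\le1-\epsilon_\kappa$ satisfy $V\le u+\eta(1-u)(\lambda-u)$ for all real $u$. For any $1\ge w_1\ge\dots\ge w_d\ge0$, there are prices $0\le p_1\le\dots\le p_d\le1$ such that, for all $1=\delta_0\ge\delta_1\ge\dots\ge\delta_d\ge0$ and $v_j\triangleq\delta_{j-1}-\delta_j$,
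\[
\kappa\gamma\sum_jp_j\delta_j+\sum_j(1-p_j)w_jv_j-(1-\kappa)(1-p_1)\ge\kappa(V-\gamma)-\eta\gamma\sum_j(1-w_j).
\]
\end{lem}
\begin{proof}See Appendix~\ref{app:price}.\end{proof}

Write the tangent to $F_\kappa$ at $\beta$ as $b\mapsto V-\eta\lambda b$. By convexity, $V\le F_\kappa(0)=1-\epsilon_\kappa$. This line is also tangent to the graph of $U$, so $V=\min_u\{u+\eta(1-u)(\lambda-u)\}$. Thus Lemma~\ref{lem:price} applies.

Given a $\kappa$-certificate, take prices $p_{s,j}$ for each $s$, and order $\cE$ by price, breaking ties lexicographically. This order is admissible. Apply \eqref{eq:cert} to $\{e:p_e\le t\}$ and integrate over $t\in[0,1]$ to obtain
\begin{equation}\label{eq:int}
\sum_e(1-p_e)w_ev_e\le\kappa\gamma\sum_e(1-p_e)\delta'_e+(1-\kappa)\sum_s(1-p_{s,1}).
\end{equation}
Then
\begin{align*}
\kappa\gamma g(\cE)&\overset{(a)}\ge\kappa\gamma\sum_ep_e\delta_e+\sum_e(1-p_e)w_ev_e-(1-\kappa)\sum_s(1-p_{s,1})\\
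&\overset{(b)}\ge\kappa m(V-\gamma)-\eta\gamma\sum_e(1-w_e),
\end{align*}
where (a) holds by \eqref{eq:int} and $\delta'_e\ge\delta_e$, and (b) holds by Lemma~\ref{lem:price}. Taking expectations and using \eqref{eq:mass},
\[
\gamma\bar g\ge V-\eta\lambda\beta-\gamma-o(1)=F_\kappa(\beta)-\gamma-o(1).
\]
Dividing by $\gamma C=(k-\ell)/\ell$ proves \eqref{eq:c1} and \eqref{eq:c2}. Recoverability was used only with $(\bA,R)$ frozen, which gives the last assertion of Theorem~\ref{th:conv}.

\section{Achievability Proof}\label{sec:ach}
We give two linear schemes for one product $AB$ and then divide the batch between them. To \emph{share} a quantity means to apply Shamir's scheme \cite{Sh} entrywise, with fresh randomness and polynomials of degree $\ell$. Any $k$ shares determine the quantity, and any $\ell$ shares are uniform and independent of everything else.

\subsection{Coding Schemes}
\subsubsection{Scheme 1 (secret mixing)}
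Let $r\ge0$ be a multiple of $k$ with $\gamma r\le\min(1,\lambda)$, and put $n\triangleq C+r$. The inequality is equivalent to $r\le\min(\rho n,d)$. Append $r$ uniform rows to $A$ to form $A^+$. Draw $M$ uniformly from $\F^{n\times n}$, and replace it by the identity if it is singular. Cut $MA^+$ into $k$ blocks of $n/k$ rows, and encode these by an $[N,k]$ Reed--Solomon code into $W_1,\dots,W_N$. Server $i$ receives $W_i$ and a share of $M$. It returns $W_iB$ and that share.

\subsubsection{Scheme 2 (perfect privacy)}
We first describe how a decoder that knows the encoder's choices retrieves $Y=P+XQ$, where $X\in\F^{C\times d}$ and $P,Q$ have $L$ columns. Here
\[
n_i\triangleq(\ell C)^{d-i}(k-\ell)^i\quad(0\le i\le d),\qquad n_{d+1}\triangleq0,\qquad L\triangleq k\sum_{i=0}^dn_i\binom di=kn_0(1+\gamma)^d.
\]
Let $\Lambda^i$ be the $i$th exterior power of $\F^d$, whose standard basis is $e_1,\dots,e_d$. A \emph{slot} of level $i$ is an element $u\in\F^L\otimes\Lambda^i$, that is, a list of $\binom di$ vectors of $\F^L$. The rows $P_c,Q_j,Y_c$ act on the first factor and map $u$ to $\Lambda^i$. Put $\mathsf Qu\triangleq\sum_je_j\wedge Q_ju\in\Lambda^{i+1}$. Let $\partial_c:\Lambda^i\to\Lambda^{i-1}$ be contraction with the covector $e_j\mapsto X_{c,j}$. The identity $\partial_c(e_j\wedge\omega)+e_j\wedge\partial_c\omega=X_{c,j}\omega$ gives
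\begin{equation}\label{eq:cartan}
Y_cu=P_cu+\mathsf Q\partial_cu+\partial_c\mathsf Qu .
\end{equation}

Draw a uniform ordered basis of $\F^L$ and arrange it into $kn_i$ slots of each level $i$. Encode the slots of level $i$ by a Reed--Solomon code of dimension $kn_i$ and length $N(n_i+Cn_{i+1})$. Allot to each server $n_i$ coded slots as \emph{targets} and $Cn_{i+1}$ as \emph{pads}. For each of its targets $u$ of level $i$, take $C$ of its unused pads $u_1,\dots,u_C$ of level $i-1$. The server receives
\[
u,\quad u_1+\partial_1u,\quad\dots,\quad u_C+\partial_Cu,
\]
and returns
\begin{equation}\label{eq:resp}
\mathsf Qu\qquad\text{and}\qquad P_cu+\mathsf Q(u_c+\partial_cu),\quad c\in[C].
\end{equation}
At level $0$, the terms $u_c$ and $\partial_cu$ are zero.

We now treat an arbitrary $A$. Choose a matrix $[G\ G']$ of rank $C$, with $G$ of size $C\times C$, whose row space contains that of $A$. After adding $O(\sqrt E)$ zero columns, split $B$ into $h\triangleq\lceil\sqrt E\rceil$ groups of a common width divisible by $L$. Let $\Gamma_t\in\F^{d\times C}$ have the entries $t^{2^i}$, $0\le i<Cd$. If group $t$ has upper part $P$ and lower part $Q$, its product is
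\[
GP+G'Q=(G+G'\Gamma_t)P+G'(Q-\Gamma_tP).
\]
When $G+G'\Gamma_t$ is invertible, run the above procedure with $X=(G+G'\Gamma_t)^{-1}G'$ and with $Q-\Gamma_tP$ in place of $Q$. Each group has its own basis, and the same requests serve every $L$ columns of the group.

By the Cauchy--Binet formula, $\det(G+G'\Gamma)$ is a nonzero multilinear polynomial in the entries of $\Gamma$. So $\det(G+G'\Gamma_t)$ is a nonzero polynomial in $t$ of degree less than $2^{Cd}$, and fewer than $2^{Cd}$ groups are singular when $q>h$. For those, run the procedure with $X=0$. Their products are the rows of $\hat A\hat B$, where $\hat B$ stacks all the groups vertically and $\hat A$ is a suitable $2^{Cd}C\times hD$ matrix. The user always shares $\hat A$, and each server returns its share times $\hat B$. The user also shares $A$ and the $h$ bases, and the servers return these shares unchanged.

Finally, each basis is drawn as a uniform square matrix. If one of them is singular, all the requests \eqref{eq:resp} are replaced by a request for $B$. This event is independent of $A$ and has probability $o(1)$.

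\subsection{Analysis of the Coding Schemes}
\subsubsection{Rate}
Scheme 1 downloads $nE+kn^2$ symbols, which per entry is at most
\begin{equation}\label{eq:r1}
1+\frac rC+\frac{kD^2}{CE}.
\end{equation}
In Scheme 2, the responses \eqref{eq:resp} of $k$ servers contain
\[
k\sum_{i=0}^dn_i\left[C\binom di+\binom d{i+1}\right]=CL+\frac{L-kn_0}\gamma
\]
symbols for every $L$ columns, because $n_{i+1}=\gamma n_i$ for $i<d$. All other responses contribute $O(\sqrt E)+o(1)$ to the entropy. As $q\to\infty$ and then $E\to\infty$, the download per entry is therefore at most
\begin{equation}\label{eq:r2}
1+\frac\ell{k-\ell}\big(1-(1+\gamma)^{-d}\big)\le1+\frac\ell{k-\ell}(1-e^{-\lambda}).
\end{equation}

\subsubsection{Recoverability Constraint}
In Scheme 1, any $k$ servers hold $M$ and $MA^+$, and their responses give $M$ and $MA^+B$. This determines $A$ and $AB$, respectively.

In Scheme 2, any $k$ responses give $A$, the bases, and $\hat A\hat B$. At level $i$, these servers have $kn_i$ targets, of which every original or coded slot of that level is a linear combination. The decoder thus knows $\mathsf Qu_c$ for every pad. It computes $Y_cu$ for each of these targets from \eqref{eq:cartan} and \eqref{eq:resp}. Hence it knows $Y_c$ on a basis of $\F^L$.

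\subsubsection{Privacy Constraint}
In Scheme 2, $\ell$ servers are allotted $\ell(n_i+Cn_{i+1})\le kn_i$ coded slots of level $i$. The vectors in all their slots are therefore linearly independent. Adding $\partial_cu$ to the pads is an invertible triangular operation, so the vectors that they receive are also independent. The law of this tuple is invariant under $\mathrm{GL}_L(\F)$. It is thus uniform over independent tuples, whatever $X$ is, and nothing is leaked.

In Scheme 1, the leakage is $I(A;W_\cL)$. Here $W_\cL=[M'\ M'']A^+$, where $M''$ has $r$ columns and $[M'\ M'']$ is within $o(1)$ in total variation of a uniform $\rho n\times n$ matrix. Fix $A$ of rank $C$ and choose coordinates in which $A=[I\ 0]$. If $[R'\ R'']$ denotes the appended rows, then $W_\cL=[M'+M''R'\ \ M''R'']$. The product of uniform $a\times r$ and $r\times b$ matrices has entropy $r(a+b-r)+o(1)$ when $r\le\min(a,b)$ \cite[Lemma 2]{JJ}. Hence $H(W_\cL|A)=\rho nC+r(\rho n+d-r)+o(1)$. Since $H(W_\cL)\le\rho nD$,
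\begin{equation}\label{eq:leak}
\frac{I(A;W_\cL)}{H(A)}\le\frac{(\rho n-r)(d-r)}{CD}+o(1)=\alpha^*\frac{(1-\gamma r)(\lambda-\gamma r)}\lambda+o(1).
\end{equation}

\subsubsection{Time-Sharing}
Downloads and leakages add when the products are encoded independently. Let $\beta\le1$ and $\beta'\triangleq\max(\beta,\beta_1)$. The point $(\beta,F_1(\beta))$ is a convex combination of $(0,1-e^{-\lambda})$ and $(\beta',U(\beta'))$. Scheme 2 achieves the first point by \eqref{eq:r2}.

For the second, let $r$ be the least multiple of $k$ with $\gamma r>U(\beta')$, so that $r/C\le\frac\ell{k-\ell}U(\beta')+k/C$. If $\gamma r\le\min(1,\lambda)$, then by \eqref{eq:r1} and \eqref{eq:leak} Scheme 1 has limiting download at most $1+r/C$ and limiting leakage strictly below $\alpha^*\beta'$. Otherwise Scheme 2 has these two properties, because $1-e^{-\lambda}\le\min(1,\lambda)$. The strict inequality absorbs the $o(1)$ term and the rounding of the batch proportions. This proves the first claim of Theorem~\ref{th:ach}.

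If $\alpha\ge\alpha^*$, use Scheme 1 with $r=0$ on $m-1$ products and Scheme 2 on the last. The leakage is below $\alpha^*$ for large $q$, and the limiting download is $1+O(1/m)$. As $m$ is arbitrary, the second claim follows.

\section{Concluding remarks}\label{sec:end}
For $C<D$ and wide public matrices, the ramp schemes of \cite{MC} are not optimal. For large matrices, Theorem~\ref{th:opt} gives the best possible improvement among linear schemes at every leakage, and among all schemes when $\beta_\rho\le\beta\le1$. We have not determined whether nonlinear responses help when $\beta<\beta_\rho$. The capacity at a given finite $E$ also remains open: the converses hold for every $E$ and Scheme 1 needs only $E\gg kD^2/C$, but Scheme 2 needs $E$ to be exponentially large. We made no attempt to minimize the local randomness.

\appendices
\section{Proof of Lemma~\ref{lem:tan}}\label{app:tan}
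Fix a value of $\tA_\cL$. The linear part of $Z_\cL$ is a fixed map $\Psi(\mathbf P,\bQ)$, and we replace its codomain by its image, of dimension at most $mDE$. We have $\Phi_\cL=\Psi(\cdot,0)$ and $\Omega_\cL(\bQ)=\Psi(-\bX\bQ,\bQ)$. So the restriction of $\Omega_\cL$ to $\mathcal Q_\cS$ is a matrix $M_\cS(\bX)$ of bounded size that is affine in $\bX$. Its derivative in the direction $\Xi$ is $\bQ\mapsto-\Phi_\cL(\Xi\bQ)$.

Consider a point $\bX$ at which $M_\cS$ has rank $r_\cS$. All its minors of order $r_\cS+1$ vanish there. Their differentials vanish at $\Xi$ if and only if the derivative of $M_\cS$ maps $\ker M_\cS$ into $\operatorname{im}M_\cS$. Indeed, constant row and column operations preserve the span of these minors and bring $M_\cS(\bX)$ to the form $\operatorname{diag}(I,0)$. In that form, the nonzero differentials are the entries of the lower right block of the derivative. Hence $T_\cL$ is the common kernel of these differentials over all $\cS$.

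Let $n\triangleq mCd$ and $\dim T_\cL=t$. Then some $n-t$ of the vanishing minors have a nonsingular Jacobian with respect to some $n-t$ coordinates. Fix these minors, these coordinates, and the values of the other $t$ coordinates, which can be done in $O(q^t)$ ways. By B\'ezout's inequality \cite{Wo}, a square polynomial system over $\F$ has at most as many nonsingular solutions as the product of its degrees. So $\dim T_\cL=t$ at only $O(q^t)$ points $\bX$, with a constant depending only on $m,D,E$. Therefore
\[
H(\bX|\tA_\cL)\le H(\dim T_\cL)+\Ex\dim T_\cL+\log O(1)=\Ex\dim T_\cL+o(1).
\]

\section{Proof of Lemma~\ref{lem:hn}}\label{app:hn}
For a subspace $T\subseteq\mathcal X$, let
\[
\deg T\triangleq\rho^{-1}\big(\av\dim(T\cap T_\cL)-(1-\rho)\dim T\big).
\]
Start from $T^0\triangleq0$. Until $\mathcal X$ is reached, choose $T^a\supsetneq T^{a-1}$ to maximize the slope
\[
\mu_a\triangleq\frac{\deg T^a-\deg T^{a-1}}{\dim T^a-\dim T^{a-1}} .
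\]
All slopes are at most $1$. Maximality implies that $\mu_1\ge\mu_2\ge\cdots$ and that
\begin{equation}\label{eq:quot}
\deg T^a-\deg T\ge\mu_a(\dim T^a-\dim T)\qquad\text{whenever }T^{a-1}\subseteq T\subseteq T^a.
\end{equation}
Let $b\ge0$ be the number of positive slopes, and keep only $T^1,\dots,T^b$. Put $\nu_a\triangleq\mu_a-\mu_{a+1}$ for $a<b$ and $\nu_b\triangleq\mu_b$. Then $\sum_a\nu_a\le1$ and $\sum_a\nu_a\dim T^a=\deg T^b\ge\deg\mathcal X$, which is \eqref{eq:hn1}.

Now fix $\cS$. For a subspace $\cY\subseteq(\F^{C\times E})^m$, define $\deg'\cY$ in the same way, with $\mathcal H_{\cL,\cS}$ in place of $T_\cL$. On $\cY\times\mathcal Q_\cS$, the linear part of $Z_\cI$ has rank $\dim\cY+Eg(\cS)$ by recoverability. That of $Z_\cL$ has rank at most $Eg(\cS)+\dim\cY-\dim(\cY\cap\mathcal H_{\cL,\cS})$. Applying \eqref{eq:han} to a uniform input on $\cY\times\mathcal Q_\cS$ gives
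\begin{equation}\label{eq:degY}
\deg'\cY\le\frac{1-\rho}\rho Eg(\cS)=\gamma CEg(\cS).
\end{equation}

Let $\cY\supseteq T^{a-1}J_\cS$, let $\bQ\in J_\cS$, and put $\cY'\triangleq\cY+T^a\bQ$. The space $T\triangleq\{\Xi\in T^a:\Xi\bQ\in\cY\}$ contains $T^{a-1}$, and $\Xi\mapsto\Xi\bQ$ induces an isomorphism $T^a/T\to\cY'/\cY$. By the definition of $T_\cL$, it carries the image of $T^a\cap T_\cL$ into the image of $\cY'\cap\mathcal H_{\cL,\cS}$. With \eqref{eq:quot}, this gives
\[
\deg'\cY'-\deg'\cY\ge\deg T^a-\deg T\ge\mu_a(\dim\cY'-\dim\cY).
\]
Starting from $\cY=0$, apply this with $\bQ$ running through a basis of $J_\cS$, for $a=1,\dots,b$ in turn. We obtain
\[
\deg'(T^bJ_\cS)\ge\sum_{a\le b}\mu_a\big(\dim(T^aJ_\cS)-\dim(T^{a-1}J_\cS)\big)=\sum_{a\le b}\nu_a\dim(T^aJ_\cS).
\]
Together with \eqref{eq:degY}, this proves \eqref{eq:hn2}.

\section{Proof of Lemma~\ref{lem:price}}\label{app:price}
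The left side of the claimed inequality is affine in $p$ and in $\delta$ separately, and both range over polytopes. By von Neumann's minimax theorem, it suffices to find prices for each fixed $\delta$.

Put $z_0\triangleq0$, $z_j\triangleq\eta(1-w_j)/\kappa$, and $\mu\triangleq\min_{0\le j\le d}(\delta_j+z_j)\in[0,1]$. For $j\in[d+1]$, let $p_j$ be the least $p\ge0$ such that $p\delta_i+z_i\ge\mu$ for all $0\le i<j$. Then $\mu=p_1\le\dots\le p_{d+1}\le1$, and
\[
\sum_{j=1}^d(p_j\delta_j+z_j)\ge\sum_{j=1}^d(p_{j+1}\delta_j+z_j)-1\ge\mu d-1 .
\]
With $\Sigma\triangleq\sum_j(1-p_j)w_jv_j$, it is thus enough to show that
\begin{equation}\label{eq:goal}
\kappa\mu\lambda+\Sigma-(1-\kappa)(1-\mu)\ge\kappa V.
\end{equation}
Let $\zeta\triangleq\kappa\mu/\eta$. We claim that
\begin{equation}\label{eq:two}
\Sigma\ge\min\big\{(1-\zeta)(1-\mu),\ 1-\mu+\mu\ln\mu\big\}.
\end{equation}
With the first value in place of $\Sigma$, the left side of \eqref{eq:goal} equals $\kappa[u+\eta(1-u)(\lambda-u)]$ for $u=1-\mu/\eta$. With the second, it equals
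\[
\kappa+\mu(\kappa\lambda-\kappa+\ln\mu)\ge\kappa-e^{\kappa-1-\kappa\lambda}=\kappa(1-\epsilon_\kappa).
\]
So \eqref{eq:two} implies \eqref{eq:goal}.

The claim is trivial if $\zeta\ge1$ or $\mu=1$. If $\mu=0$, all prices vanish and some $i$ has $\delta_i=0$ and $w_i=1$, so $\Sigma=1$. Assume from now on that $0<\mu<1$ and $\zeta<1$. Put $y_j\triangleq1-z_j/\mu$, which is nonincreasing in $j$ and satisfies $w_j=1-\zeta+\zeta y_j$.

For $t\in(\mu,1]$, let $j(t)\ge1$ be the first index $i$ with $t\delta_i+z_i\le\mu$. It exists by the definition of $\mu$, and it is nondecreasing in $t$. The function $y(t)\triangleq y_{j(t)}$ is nonincreasing, takes values in $[0,1]$, and satisfies $\delta_{j(t)}\le\mu y(t)/t$. Also, $p_j\le t$ for all $j\le j(t)$. We have
\[
\sum_{j\le j(t)}v_j\ge1-\frac{\mu y(t)}t,\qquad\sum_{j\le j(t)}y_jv_j\ge\int_\mu^t\frac{\mu y(x)}{x^2}\,dx .
\]
The second inequality holds because, for $x\in(\mu,t]$, the point $\mu/x$ lies in an interval $[\delta_j,\delta_{j-1})$ with $j\le j(x)$, for which $y_j\ge y(x)$. Therefore
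\begin{align*}
\Sigma&\ge\int_\mu^1\sum_{j\le j(t)}w_jv_j\,dt\\
&\ge\int_\mu^1\left[(1-\zeta)\Big(1-\frac{\mu y(t)}t\Big)+\zeta\int_\mu^t\frac{\mu y(x)}{x^2}\,dx\right]dt\\
&=(1-\zeta)(1-\mu)+\mu\int_\mu^1y(t)\,\frac{\zeta-t}{t^2}\,dt .
\end{align*}
Let $\bar y\triangleq y(\zeta)$ if $\zeta>\mu$, and $\bar y\triangleq1$ otherwise. Then $(y(t)-\bar y)(\zeta-t)\ge0$ for all $t$, so the last expression does not increase when $y$ is replaced by the constant $\bar y$. It is then affine in $\bar y\in[0,1]$, and its values at $0$ and $1$ are the two terms in \eqref{eq:two}. This proves the claim and the lemma.

\end{document}
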